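\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ND}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\Yv}{\boldsymbol Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\top}
\newcommand{\ts}{\theta^{*}}
\newcommand{\tb}{\breve\theta}
\newcommand{\vb}{\bar\vartheta}
\newcommand{\Ind}{\mathbf 1}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Bernstein--von Mises Theorem with efficient centring\\
up to the critical dimension $n^{1-1/s}$}
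\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Bernstein--von Mises (BvM) Theorem for $n$ i.i.d.\
observations and $p$ parameters when $p^2/n$ is not small. The model may be
misspecified and the log-likelihood need not be concave. For all $p\le cn$,
every fixed $q$-dimensional marginal of the posterior obeys the BvM Theorem up
to one non-random shift of the efficient centre. If the log-density has $s$
derivatives, the shift can be removed by combining posterior means of
subsamples. For $p\ge\log n$ the translated posterior has total variation error
$\sqrt{qp/n}+\sqrt n\,(p/n)^{s/2}$, and no statistical procedure achieves a
smaller order over the same class of models. For a target of fixed dimension
the critical dimension is therefore exactly $n^{1-1/s}$.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F15. Secondary 62F12, 62F25.

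\section{Introduction}

The Bernstein--von Mises (BvM) Theorem makes two claims about a posterior
distribution. Its shape is nearly Gaussian, with the inverse information matrix
as covariance, and its centre is an efficient estimator. The second claim is the
Bayesian form of the Fisher expansion. It is the one that turns credible sets
into confidence sets.

Both claims become delicate when the parameter dimension $p$ grows with the
sample size $n$. Spokoiny \cite{Sp13} proved them for finite samples and general
smooth, possibly misspecified, families. In the i.i.d.\ case his result requires
that $p^3/n$ be small. Katsevich \cite{Ka25} reduced this to $p^2/n$ for
generalized linear models and multinomial data. Beyond $p\asymp\sqrt n$ the
second claim can fail even for one coordinate of an analytic model.

The present paper describes this failure, repairs it, and finds the limit of any
possible repair. First, for all $p=o(n)$, the only obstruction for fixed
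low-dimensional marginals is a single non-random vector. In particular, the
classical theorem remains true for a whole hyperplane of linear functionals.
Second, if the log-density has $s$ derivatives, a translation of the posterior
computed from posterior means of subsamples restores the theorem for every
linear functional when $p=o(n^{1-1/s})$. For logistic or Cauchy regression this
covers $p\le n^{1-\delta}$ with any $\delta>0$. Third, the error bound is optimal
among all procedures, Bayesian or not.

We now fix the set-up. Let $\Yv=(Y_1,\dots,Y_n)$ be i.i.d., and let
$\Theta\subseteq\R^p$ be open and convex. The (quasi) log-density
$\ell(y,\theta)$ is twice continuously differentiable in $\theta$. Write
$\ell(\theta)=\ell(Y_1,\theta)$ and
\[
 L(\theta)=\sum_{i=1}^n\ell(Y_i,\theta),\qquad
 \ts=\operatorname*{argmax}_{\theta\in\Theta}\E\ell(\theta),\qquad
 F=-\nabla^2\E\ell(\ts),\qquad D^2=nF .
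\]
As in the main theorem of \cite{Sp13}, the prior is the Lebesgue measure on
$\Theta$. Thus $\vartheta$ given $\Yv$ has a density proportional to
$e^{L(\theta)}$. Its mean and covariance are denoted by $\vb$ and
$\mathfrak S^2$. Posterior quantities are defined arbitrarily for samples on
which they do not exist. The \emph{efficient centre} is
\[
 \tb=\ts+D^{-2}\nabla L(\ts),
\]
and the theorem of \cite{Sp13} compares the posterior with $\ND(\tb,D^{-2})$.
We keep this target throughout.

Section~\ref{Scond} lists the conditions. Section~\ref{Smean} treats the
posterior mean, Section~\ref{SBvM} states the BvM result, and
Section~\ref{Scrit} gives the lower bound and examples. The proofs are in
Section~\ref{Sproofs}. The Appendix contains an entropy bound and the standard
inequalities that we use.

\section{Main results}

We begin with two expansions of Fisher type and then pass to the posterior
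distribution. All bounds are expressed through
\[
 \eps=\sqrt{(p+\log n)/n}\,.
\]
The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, $\TV$ is the
total variation distance, and
$\|X\|_{\psi_1}=\inf\{t>0\colon\E e^{|X|/t}\le2\}$.

\subsection{Conditions}\label{Scond}

Fix $K\ge1$ and put $\Theta_0=\{\theta\colon\|\theta-\ts\|\le1/K\}$. Below,
$a,a',a_1,a_2,\dots$ are arbitrary unit vectors. We call the following five
conditions \emph{basic}.
\begin{description}
\item[$(\mathcal I)$] $\Theta_0\subset\Theta$ and $K^{-1}I_p\le F\le KI_p$.
\item[$(\LL_0)$] $\|\nabla^2\E\ell(\theta)+F\|\le K\|\theta-\ts\|$ for
 $\theta\in\Theta_0$.
\item[$(ED_0)$] $\|a^\T\nabla\ell(\ts)\|_{\psi_1}\le K$.
\item[$(ED_2)$] $\|a^\T\nabla^2\ell(\theta)a'\|_{\psi_1}\le K$ for
 $\theta\in\Theta_0$.
\item[$(\LL)$] Either $\ell(y,\cdot)$ is concave for every $y$, or $\Theta$ has
 diameter at most $K$, the bound $(ED_2)$ holds on all of $\Theta$, and
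 $\E\ell(\ts)-\E\ell(\theta)\ge\|\theta-\ts\|^2/K$ on $\Theta$.
\end{description}
Additional smoothness is measured by an integer $s\ge2$.
\begin{description}
\item[$(\mathcal S_s)$] The function $\ell(y,\cdot)$ is $s$ times continuously
 differentiable on $\Theta_0$, and for $\theta\in\Theta_0$
 \[
  \E\bigl|\nabla^j\ell(\theta)[a_1,\dots,a_j]\bigr|^{2s}\le K^{2s},
  \qquad 3\le j\le s .
 \]
 On $\Theta_0$, the gradient $\nabla\E\ell(\theta)$ differs from its Taylor
 polynomial of degree $s-1$ at $\ts$ by at most $K\|\theta-\ts\|^s$ in norm.
\end{description}

\begin{remark}
The local basic conditions are the i.i.d.\ form of those in \cite{Sp13}, and
$(\LL)$ is a simple global identifiability condition. They imply
$(\mathcal S_2)$. Each moment bound concerns a fixed point and fixed directions.
We assume no bound on the operator norms of the random derivative tensors. For
regression with Gaussian design and $p$ close to $n$, these norms are large.
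\end{remark}

We also fix an integer $J\ge s/2$. Positive constants $C,c$, and those in
$O(\cdot)$, depend only on $K$ and $J$. In statements which use only the basic
conditions, $s=2$ and $J=1$.

\subsection{Properties of the posterior mean}\label{Smean}

The vector $D(\vb-\tb)$ can have length of order $p/\sqrt n$. The first result
shows that in each fixed direction its random part is only of order $\eps$.

\begin{theorem}\label{Tmean}
Suppose the basic conditions and $\eps\le c$. There are a non-random vector $b$
with $\|Db\|\le C\sqrt n\,\eps^2$ and an event $\Omega$ of probability at least
$1-Cn^{-8}$ such that, for every unit vector $a$,
\[
 \E\bigl[\{a^\T D(\vb-\tb-b)\}^2\,\Ind_\Omega\bigr]\le C\eps^2 .
\]
Moreover, $\|D\mathfrak S^2D-I_p\|\le C\eps$ on $\Omega$.
\end{theorem}

The vector $b$ depends on the unknown distribution of the data. We remove it by
extrapolation in the sample size. For $j=1,\dots,J$, take $j$ disjoint
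consecutive blocks of $\lfloor n/j\rfloor$ observations. Compute the posterior
mean from each block, and let $\vb_j$ be the average of these $j$ vectors.
Define
\begin{equation}\label{jack}
 \hat\theta=\sum_{j=1}^J\kappa_j\vb_j,\qquad
 \kappa_j=(-1)^{j-1}\binom Jj,\qquad
 \vartheta^\dagger=\vartheta-\vb+\hat\theta .
\end{equation}
For example, $\hat\theta=2\vb-\vb_2$ if $J=2$. The construction uses neither $F$
nor any derivative of $\ell$, and one value of $J$ serves all $s\le2J$.

\begin{theorem}\label{Tjack}
Suppose the basic conditions, $(\mathcal S_s)$, and $\eps\le c$. There is an
event $\Omega$ of probability at least $1-Cn^{-8}$ such that, for every
non-random $q\times p$ matrix $P$ with $PP^\T=I_q$,
\[
 \E\bigl[\|PD(\hat\theta-\tb)\|^2\,\Ind_\Omega\bigr]
 \le C\bigl(q\eps^2+n\eps^{2s}\bigr).
\]
\end{theorem}

\begin{remark}
Formula \eqref{jack} is a generalized jackknife \cite{SGO71}. Koltchinskii
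\cite{Ko22b} used such combinations in high dimension for functionals of a
covariance operator. For general $Z$-estimators, Lin et al.\ \cite{Lin24} showed
that the ordinary jackknife works for $p$ up to roughly $n^{2/3}$. The new
ingredient here is an expansion of the bias of the posterior mean to any order
in $p/n$, for a general model; see Proposition~\ref{Pbias}.
\end{remark}

\subsection{A Bernstein--von Mises Theorem}\label{SBvM}

BvM results in growing dimension go back to Ghosal \cite{Gh99,Gh00}. Panov and
Spokoiny \cite{PS15} extended \cite{Sp13} to a target subvector. Spokoiny
\cite{Sp23} approximated a marginal posterior by a Gaussian mixture when
$p\ll n$, and by one Gaussian law when $p^2\ll n$. Katsevich and Katsevich
\cite{KK26} approximated the whole posterior by polynomial images of a Gaussian
law, for $p$ up to any power of $n$ below one. The last two works describe the
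posterior for given data. They do not provide a centre that is efficient for
$\ts$ when $p^2\gg n$. S\'aenz and Sur \cite{SS26} found the limits of marginals
in generalized linear models with $p\asymp n$ by leave-one-out arguments.
Corrections of the posterior bias for functionals in white noise and density
models appear in \cite{CR15,Ro26}.

Our main result keeps the efficient centre and applies to a general family.

\begin{theorem}\label{TBvM}
Suppose the basic conditions and $\eps\le c$. Let $A$ be any non-random
$q\times p$ matrix of rank $q$, where $1\le q\le p$. With the vector $b$ of
Theorem~\ref{Tmean}, which does not depend on $A$,
\begin{equation}\label{BvM1}
 \E\TV\bigl(\Law(A\vartheta\mid\Yv),\ \ND(A\tb+Ab,\,AD^{-2}A^\T)\bigr)
 \le C\sqrt q\,\eps .
\end{equation}
If $(\mathcal S_s)$ also holds, then
\begin{equation}\label{BvM2}
 \E\TV\bigl(\Law(A\vartheta^\dagger\mid\Yv),\ \ND(A\tb,\,AD^{-2}A^\T)\bigr)
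 \le C\bigl(\sqrt q\,\eps+\sqrt n\,\eps^s\bigr).
\end{equation}
\end{theorem}

\begin{remark}
Take $s=2$, $J=1$ and $A=I_p$. Then $\vartheta^\dagger=\vartheta$, and
\eqref{BvM2} bounds the distance between the full posterior and
$\ND(\tb,D^{-2})$ by $C(p+\log n)/\sqrt n$. This replaces the error
$\sqrt{(p+\log n)^3/n}$ of \cite{Sp13}. It also extends the rate of \cite{Ka25}
to misspecified and non-concave families. For fixed $q$, the bound \eqref{BvM1}
tends to zero when $p=o(n)$, and \eqref{BvM2} does so when $p=o(n^{1-1/s})$.
\end{remark}

\subsubsection{Frequentist coverage of credible intervals}

Consider a sequence of models satisfying the basic conditions with fixed $K$.
Assume $\Var\{\nabla\ell(\ts)\}=F$, as in a regular correctly specified model.
Credible intervals below are equal-tailed and have a fixed level.

\begin{corollary}\label{Ccover}
\begin{enumerate}
\item[(a)] If $(\mathcal S_s)$ holds and $p=o(n^{1-1/s})$, the credible interval
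 for $a^\T\vartheta^\dagger$ covers $a^\T\ts$ with probability tending to its
 level, uniformly in $a\ne0$.
\item[(b)] If $p=o(n)$, the same holds for the uncorrected variable
 $a^\T\vartheta$, uniformly over $a\ne0$ with $a^\T b=0$. It also holds
 uniformly over a set of $(1-o(1))p$ coordinate vectors $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the Berry--Esseen inequality, $T=a^\T(\tb-\ts)/\|D^{-1}a\|$ is asymptotically
standard normal, uniformly in $a$. By Theorem~\ref{TBvM}, the posterior
distribution function at $a^\T\ts$ differs by $o_\P(1)$ from the standard normal
distribution function at $-T$. It is therefore asymptotically uniform on
$[0,1]$, which gives the coverage. For the last claim, the standardized shifts
$e_j^\T b/\|D^{-1}e_j\|$, $j\le p$, have mean square at most $Cn\eps^4/p\to0$.
So they tend to zero uniformly outside a set of $o(p)$ indices.
\end{proof}

Under misspecification Theorem~\ref{TBvM} still applies. The intervals then
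generally have the wrong width, as they do for fixed $p$.

\subsection{Critical dimension. Examples}\label{Scrit}

Both terms in \eqref{BvM2} are necessary, whatever prior or correction is used.

\begin{theorem}\label{Tlower}
For each integer $s\ge2$ there are $K,c>0$ with the following property. Let
$4\le p\le cn$ and $1\le q\le p$, and let $A$ select the first $q$ coordinates.
There are a correctly specified family and a set $\Theta_1\subseteq\Theta$ such
that the basic conditions and $(\mathcal S_s)$ hold for every $\ts\in\Theta_1$,
and every data-dependent probability measure $\widehat\Pi$ on $\R^q$ satisfies
\[
 \sup_{\ts\in\Theta_1}\E_{\ts}\TV\bigl(\widehat\Pi,\ \ND(A\tb,AD^{-2}A^\T)\bigr)
 \ge c\min\Bigl\{1,\ \sqrt{qp/n}+\sqrt n\,(p/n)^{s/2}\Bigr\}.
\]
There is also such a family in which every estimator of $\ts_1$ has, for some
$\ts\in\Theta_1$, an error of at least $c(p/n)^{s/2}$ with probability at least
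$1/8$.
\end{theorem}

Hence the BvM approximation with efficient centring can be achieved throughout
our class of models if and only if
\[
 qp=o(n)\qquad\text{and}\qquad p=o(n^{1-1/s}).
\]
The exponent $1-1/s$ is known from the estimation of $s$-smooth functionals of a
Gaussian mean; see Nemirovski \cite{Ne00} and Koltchinskii and Zhilova
\cite{KZ21}. Our lower bound for the second term adapts their construction.
Koltchinskii \cite{Ko22a} obtained upper bounds for models in which an estimator
with a suitable Gaussian approximation is given. Theorem~\ref{TBvM} reaches the
same exponent from conditions on the log-density alone.

\subsubsection{Regression with random design}

Let $\ell=\psi(y,X^\T\theta)$, where the vector $X$ is sub-Gaussian and the
derivatives of $\psi$ in its second argument, of orders $1,\dots,s+1$, are
bounded. Then
$|\nabla^j\ell[a_1,\dots,a_j]|$ is at most a constant times
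$\prod_{l\le j}|a_l^\T X|$. This gives $(\LL_0)$, $(ED_0)$, $(ED_2)$ and
$(\mathcal S_s)$ with $K$ free of $p$.

For instance, let $X\sim\ND(0,I_p)$. Logistic regression with bounded $\|\ts\|$
is concave and satisfies $(\mathcal I)$. Linear regression with standard Cauchy
errors is not concave. There $F=I_p/2$ and
\[
 \E\ell(\ts)-\E\ell(\theta)=\E\log\bigl(1+\{X^\T(\theta-\ts)\}^2/4\bigr),
\]
so $(\mathcal I)$ and $(\LL)$ hold if $\Theta$ is the unit ball and
$\|\ts\|\le1/2$. In both models $s$ is arbitrary. Thus
Corollary~\ref{Ccover}(a) applies for $p\le n^{1-\delta}$ once $2J>1/\delta$.

\subsubsection{A curved Gaussian shift}

Write $\theta=(\theta_1,\eta)\in\R\times\R^{p-1}$ and consider
\begin{equation}\label{shift}
 Y_i\sim\ND(\Psi(\theta),I_p),\qquad \Psi(\theta)=(\theta_1-f(\eta),\eta).
\end{equation}
Take $f(\eta)=\|\eta\|^2/2$ and $\ts=0$, so that $\tb=\bar Y$, the sample mean.
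The map $\Psi$ has unit Jacobian. For $\Theta=\R^p$ the posterior of
$\Psi(\vartheta)$ is therefore $\ND(\bar Y,I_p/n)$, and the first coordinate of
$\vb-\tb$ equals
\[
 \frac12\sum_{j\ge2}\bar Y_j^2+\frac{p-1}{2n}\ \ge\ \frac{p-1}{2n}.
\]
Restriction to the unit ball makes all our conditions valid and has a
negligible effect when $p=o(n)$. So $b$ cannot be dropped from \eqref{BvM1}
beyond $p\asymp\sqrt n$, however smooth the model is.

\section{Some auxiliary results and proofs}\label{Sproofs}

The statements and the construction \eqref{jack} are affine equivariant. After
enlarging $K$, we may assume in Sections~\ref{Sloc}--\ref{Sfinish} that $\ts=0$,
$F=I_p$ and $\ell(y,0)=0$. Put
\[
 x=8J\log n,\qquad r=C_0\sqrt{p+\log n},\qquad \rho=2r\sqrt{2J/n}\asymp\eps .
\]
The constant $C_0$ is chosen large in terms of $K$ and $J$. After that, the
constant in $\eps\le c$ is chosen small.

Extend $\Yv$ to an infinite i.i.d.\ sequence. We work with all sample sizes
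$N\in[n/(2J),2n]$. Let $\Pi_N$ be the posterior based on $Y_1,\dots,Y_N$. Let
$\Pi_N^\circ$ be the posterior for the uniform prior on
$B=\{\|\theta\|\le\rho\}$, which exists for every sample. Define
\[
 b_N=\E\int\theta\,\Pi_N^\circ(d\theta).
\]

\subsection{Local approximation of the log-likelihood and tail bounds}\label{Sloc}

In Sections~\ref{Sloc}--\ref{Sfluct} we use the variable $u=\sqrt N\theta$.
Write $\Phi=\ND(0,I_p)$ and
\begin{gather*}
 \mathbb L(u)=\sum_{i\le N}\ell(Y_i,u/\sqrt N),\qquad
 \zeta=\mathbb L-\E\mathbb L=\sum_{i\le N}\zeta_i,\qquad
 \xi=\nabla\mathbb L(0)=\nabla\zeta(0),\\
 \alpha(u)=\mathbb L(u)-\xi^\T u+\|u\|^2/2,\qquad
 \diamondsuit=\sup_{\|u\|\le2r}\|\nabla\alpha(u)\| .
\end{gather*}
Here $\zeta_i$ is the centred contribution of $Y_i$. By $(ED_0)$, $(ED_2)$ and
(F1) of Appendix~\ref{Afacts}, there is $C_1=C_1(K)$ such that the moment
generating functions of $a^\T\xi/C_1$ and of
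$\sqrt N a^\T\nabla^2\zeta(u)a'/C_1$ are at most $e^{\lambda^2/2}$ for
$|\lambda|\le\sqrt N$. With $\lambda=r$ and $\omega=C_1r/\sqrt N\asymp\eps$, this
gives
\begin{equation}\label{mgf}
 \E\exp\bigl\{r^2a^\T\nabla^2\zeta(u)a'/\omega\bigr\}\le e^{r^2/2}.
\end{equation}
Lemma~\ref{Lchain} and $(\LL_0)$ now imply
\begin{equation}\label{diam}
 \P\bigl\{\diamondsuit>C\eps r(1+t/r^2)\bigr\}\le e^{-t}\quad(t\ge0),
 \qquad \E\diamondsuit^4\le C(\eps r)^4 .
\end{equation}
Let $\Omega_0$ be the event on which
\begin{equation}\label{event}
 \|\xi\|\le\frac r{128},\qquad \diamondsuit\le C\eps r,\qquad
 \int_{\|u\|\le2r}\exp\Bigl\{\frac{r^2\|\nabla^2\zeta(u)\|}{2\omega}\Bigr\}
 \,\Phi(du)\le e^{r^2}.
\end{equation}
Each inequality fails with probability at most $e^{-x}$. For the first, (F2)
gives $\|\xi\|\le2C_1\sqrt{2(2p+x)}$ outside an event of this probability. The
second follows from \eqref{diam}. For the third, (F2) and \eqref{mgf} bound the
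mean of the integrand by $2\cdot9^pe^{r^2/2}$, and we apply Fubini's theorem and
Markov's inequality.

Fix a smooth function $\chi$ with values in $[0,1]$ which equals one for
$\|u\|\le r$, is supported in $\{\|u\|<2r\}$, and satisfies
$\|\nabla^j\chi\|\le Cr^{-j}$ for $j=1,2$. For every sample define on $\R^p$
\[
 \beta=\chi\alpha,\qquad U(u)=\|u\|^2/2-\xi^\T u-\beta(u),\qquad
 \mu(du)\propto e^{-U(u)}du,\qquad m=\int u\,d\mu .
\]
Since $\alpha(0)=0$,
\begin{equation}\label{beta}
 |\beta|\le2r\diamondsuit,\qquad \|\nabla\beta\|\le C\diamondsuit,\qquad
 h:=\|\nabla^2\beta\|\le\|\nabla^2\zeta\|\Ind_{\{\|u\|\le2r\}}
   +C\eps+C\diamondsuit/r .
\end{equation}

\begin{proposition}\label{Ptail}
On $\Omega_0$,
\begin{equation}\label{tail}
 \int_{\|u\|>r}e^{r\|u\|/16}\,d\mu\le e^{-r^2/10}.
\end{equation}
There is an event $\Omega_N\subseteq\Omega_0$ of probability at least
$1-4e^{-x}$ on which \eqref{tail} also holds for $\Pi_N$ and $\Pi_N^\circ$,
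written in the variable $u$. On $\Omega_N$ these three measures differ by at
most $Ce^{-x}$ in total variation, in their means and in their covariances.
\end{proposition}

\begin{proof}
On $\Omega_0$ we have $-U(u)\le-r\|u\|/4$ for $\|u\|\ge r$. Since
$r\ge16\sqrt p$ and $\int e^{-\sqrt p\|u\|}du\le(2\pi e)^{p/2}$,
\[
 \int_{\|u\|>r}e^{r\|u\|/16-U}du\le e^{-r^2/8}(2\pi e)^{p/2}.
\]
By the symmetry of the ball,
$\int_{\|u\|\le r}e^{-U}du\ge\frac12(2\pi)^{p/2}e^{-C\eps r^2}$. The ratio of
these two bounds gives \eqref{tail}.

We have $\mathbb L=-U$ for $\|u\|\le r$. So the same proof applies to $\Pi_N$
and $\Pi_N^\circ$ provided
\begin{equation}\label{growth}
 \mathbb L(u)\le-r\|u\|/4\qquad\text{for } u\in\sqrt N\Theta,\ \|u\|\ge r .
\end{equation}
In the concave case \eqref{growth} follows from its validity for $\|u\|=r$ and
from $\mathbb L(0)=0$. In the other case, apply Lemma~\ref{Lchain} to
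$\sqrt N\Theta\cap\{\|u\|\le2^kr\}$ with $t=x+k$, for
$1\le k\le1+\log_2(K\sqrt N)$. All these $t$ are at most $r^2$. Outside an event
of probability $e^{-x}$ we get $|\zeta(u)-\xi^\T u|\le C\eps\|u\|^2$ for all
$\|u\|\ge r$. If $\|u\|\le\sqrt N/(10K)$, then
$-\E\mathbb L(u)\ge0.45\|u\|^2$ by $(\LL_0)$. For larger $u$, we have
$-\E\mathbb L(u)\ge\|u\|^2/K$ and $\|u\|\ge2Kr$. In both ranges \eqref{growth}
follows.

Finally, the three measures have the same conditional law on
$\{\|u\|\le r\}$. By \eqref{tail}, the differences in question are at most
$Cr^2e^{-r^2/10}\le Ce^{-x}$.
\end{proof}

\subsection{Gaussian approximation around the posterior mean}

Condition $(ED_2)$ does not control the Hessian uniformly in $u$, so $\mu$ need
not be log-concave. We replace convexity by a bound on $h$ as a quadratic form.
For spectral criteria of this kind see \cite{ABJ18}. The use of the logarithmic
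Sobolev inequality to bound the error of a Gaussian approximation follows
\cite{KGB25,Ka25}.

\begin{lemma}\label{Lpoinc}
On $\Omega_0$, $\int h^2d\mu\le C\eps^2$, and
$\Var_\mu f\le2\int\|\nabla f\|^2d\mu$ for all $f\in H^1(\mu)$.
\end{lemma}

\begin{proof}
By \eqref{event} and \eqref{beta},
$\int\exp\{r^2h/(2\omega)\}d\Phi\le e^{Cr^2}$. The density $\Lambda=d\mu/d\Phi$
satisfies $\|\nabla\log\Lambda\|\le r$ and
$\Lambda\le\exp(\xi^\T u+C\eps r^2)$. Hence $\int\Lambda^2d\Phi\le e^{r^2}$. The
Cauchy--Schwarz inequality gives $\int\exp\{r^2h/(4\omega)\}d\mu\le e^{Cr^2}$.
By Jensen's inequality $\int\exp\{h/(4\omega)\}d\mu\le e^C$, which proves the
first claim.

Let $f\in C_c^\infty$ with $\int f^2d\mu=1$. Inequality (F3), applied to
$f\sqrt\Lambda$, yields
\[
 \frac{r^2}{2\omega}\int hf^2d\mu
 \le2\int\|\nabla(f\sqrt\Lambda)\|^2d\Phi+Cr^2
 \le4\int\|\nabla f\|^2d\mu+Cr^2 .
\]
As $\omega$ is small, $\int hf^2d\mu\le\frac12\int(f^2+\|\nabla f\|^2)d\mu$ for
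all $f\in C_c^\infty$. Apply this to each partial derivative of $f$ and use
$\nabla^2U\ge(1-h)I_p$. We obtain
\[
 \int\bigl(\|\nabla^2f\|_{\rm Fr}^2+\nabla f^\T\nabla^2U\,\nabla f\bigr)d\mu
 \ge\frac12\int\|\nabla f\|^2d\mu .
\]
The second claim follows from (F4).
\end{proof}

Since $\int\nabla U\,d\mu=0$, we can write
\[
 Z:=m-\xi=\int\nabla\beta\,d\mu,\qquad S:=\nabla\beta-Z,\qquad
 \nabla U=u-m-S .
\]
Integration by parts gives
\begin{equation}\label{ibp}
 \int(u-m)f\,d\mu=\int\nabla f\,d\mu+\int Sf\,d\mu,\qquad f\in H^1(\mu).
\end{equation}
On $\Omega_0$, Lemma~\ref{Lpoinc} implies for every unit vector $a$
\begin{equation}\label{score}
 \int(a^\T S)^2d\mu\le2\int h^2d\mu\le C\eps^2 .
\end{equation}

\begin{proposition}\label{Pshape}
On $\Omega_0$, the covariance of $\mu$ is within $C\eps$ of $I_p$. For every
$q\times p$ matrix $P$ with $PP^\T=I_q$, the law of $P(u-m)$ under $\mu$ is
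within $C\sqrt q\,\eps$ of $\ND(0,I_q)$ in total variation.
\end{proposition}

\begin{proof}
For the covariance, take $f=a^\T(u-m)$ in \eqref{ibp} and use \eqref{score} and
$\int f^2d\mu\le2$. Next apply \eqref{ibp} to functions of $y=P(u-m)$. It shows
that the log-density of $y$ with respect to $\ND(0,I_q)$ has gradient
$\E_\mu(PS\mid y)$. By \eqref{score}, the mean square norm of this gradient is
at most $Cq\eps^2$. Now use the last part of (F3).
\end{proof}

\subsection{Fluctuations of the posterior mean}\label{Sfluct}

\begin{proposition}\label{Pvar}
For every unit vector $a$, $\Var(a^\T Z)\le C\eps^2$. Moreover,
$\|\sqrt Nb_N-\E Z\|\le C\eps$ and $\|b_N\|\le C\eps^2$.
\end{proposition}

\begin{proof}
Denote by primes the objects built from $\mathbb L-\zeta_N$ in place of
$\mathbb L$. They do not depend on $Y_N$. This process has the same mean as
$\mathbb L$ and obeys the same exponential moment bounds. Hence \eqref{diam},
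\eqref{beta} and $\P(\Omega_0')\ge1-3e^{-x}$ hold for it, and so do
\eqref{tail}, Lemma~\ref{Lpoinc} and \eqref{score} on $\Omega_0'$. By symmetry
and the Efron--Stein inequality (F5), the variance bound follows from
\begin{equation}\label{loo}
 \E\{a^\T(Z-Z')\}^2\le C\eps^2/n .
\end{equation}

Put $\xi_N=\nabla\zeta_N(0)$. Then $d\mu=w\,d\mu'$, where
\[
 g(u)=\xi_N^\T u+\chi(u)\{\zeta_N(u)-\xi_N^\T u\},\qquad
 w=\frac{e^g}{\int e^gd\mu'} .
\]
Fix $Y_1,\dots,Y_{N-1}$ such that $\Omega_0'$ holds. The function $a^\T S'$ has
mean zero under $\mu'$. By Lemma~\ref{Lpoinc} and \eqref{score},
$|\int a^\T S'f\,d\mu'|\le C\eps\|\nabla f\|_{L^2(\mu')}$. As in the
construction of Stein kernels in \cite{CFP19}, the Riesz theorem provides a
vector field $v$ with
\[
 \int a^\T S'f\,d\mu'=\int v^\T\nabla f\,d\mu'\quad(f\in H^1(\mu')),\qquad
 \int\|v\|^2d\mu'\le C\eps^2 .
\]
Use \eqref{ibp} for $\mu'$ with $f=w$, and subtract
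$a^\T\xi_N=\int a^\T\xi_Nw\,d\mu'$. This gives
\begin{equation}\label{Hw}
 a^\T(Z-Z')=\int Hw\,d\mu',\qquad H=v^\T\nabla g+a^\T(\nabla g-\xi_N).
\end{equation}

Let $|\cdot|_k$ denote the $L^k$ norm with respect to $Y_N$ alone. For a fixed
$u$ and a fixed unit vector $a'$, conditions $(ED_0)$ and $(ED_2)$ and Taylor's
formula in integral form give
\[
 |a'^\T\xi_N|_4\le C/\sqrt n,\qquad
 |a'^\T(\nabla g(u)-\xi_N)|_4\le Cr/n\le C\eps/\sqrt n .
\]
The field $v$ does not depend on $Y_N$, so these directional bounds apply to
it. Thus
\[
 |H(u)|_4\le C(\|v(u)\|+\eps)/\sqrt n,\qquad
 \int|H|_4^2\,d\mu'\le C\eps^2/n .
\]

Let $E=\{\|\xi_N\|\le r/128\}$. As for $\xi$, we have $\P(E)\ge1-e^{-x}$. By
Jensen's inequality,
\[
 \int w^4d\mu'\le\int e^{4g}d\mu'\int e^{-4g}d\mu'\le\int e^{8|g|}d\mu' .
\]
For $\|u\|\le2r$ we have $\|g(u)\|_{\psi_1}\le C\eps\le1/8$. For $\|u\|>2r$ we
have $8|g(u)|\le r\|u\|/16$ on $E$, and \eqref{tail} applies. Therefore
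$\int|w\Ind_E|_4^4\,d\mu'\le3$. The inequalities of Minkowski and H\"older,
applied to \eqref{Hw}, yield
\[
 |a^\T(Z-Z')\Ind_E|_2\le\int|H|_4\,|w\Ind_E|_4\,d\mu'\le C\eps/\sqrt n .
\]
The complement of $\Omega_0'\cap E$ has probability at most $4e^{-x}$. Also
$\|Z\|\le C\diamondsuit$ and $\|Z'\|\le C\diamondsuit'$ for every sample. By
\eqref{diam}, this complement contributes at most
$C\eps^2r^2e^{-x/2}\le C\eps^2/n$ to \eqref{loo}. So \eqref{loo} is proved.

The vectors $\sqrt N\int\theta\,d\Pi_N^\circ$ and $m=\xi+Z$ differ by at most
$Ce^{-x}$ on $\Omega_N$, and both have mean square norm at most $Cr^2$. Since
$\E\xi=0$, we get $\|\sqrt Nb_N-\E Z\|\le Cre^{-x/2}\le C\eps$. The last claim
follows from $\|\E Z\|\le C\eps r$.
\end{proof}

\subsection{Expansion of the bias}\label{Sbias}

We compare the samples of sizes $N$ and $N+1$, and expand the change of the
normalizing constant by means of independent posterior draws. This is the
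cavity method of spin glass theory \cite{Ta11}. For a function $\phi$ of $k$
vectors $\theta^1,\dots,\theta^k\in B$, put
\[
 \langle\phi\rangle_N=\E\int\phi\;d(\Pi_N^\circ)^{\otimes k}.
\]

A scalar or $\R^p$-valued polynomial in $(\theta^1,\dots,\theta^k)$ is called
\emph{regular} if it depends neither on $N$ nor on the data, and if $k$, its
degree and the operator norms of its coefficient tensors are $O(1)$. Sums,
scalar products, gradients and homogeneous parts of regular polynomials are
regular. If $\phi$ is regular, so is $p^{-1}\Delta\phi$, where $\Delta$ is the
Laplacian on $\R^{kp}$. The constants below depend on the bounds in this
definition. We shall apply these operations a number of times that depends only
on $s$.

Let $\pi$ be a non-random probability measure on $B$. Define
\[
 W=\frac{e^{\ell(\theta^1)+\dots+\ell(\theta^k)}}{(\int e^{\ell}d\pi)^k},\qquad
 G_j=\E\bigl[\nabla\ell(\theta^j)\,W\bigr],\qquad
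 V=\E\bigl[\nabla\ell(0)\nabla\ell(0)^\T\bigr].
\]

\begin{lemma}\label{Lcavity}
For $j\le k=O(1)$ there is a regular $\R^p$-valued polynomial $\Gamma_j$ in
$\theta^1,\dots,\theta^{k+s}$, not depending on $\pi$, such that uniformly in
$\pi$ and on $B^k$
\[
 \Bigl\|G_j-\int\Gamma_j\;\pi(d\theta^{k+1})\cdots\pi(d\theta^{k+s})\Bigr\|
 \le C\rho^s .
\]
It has no constant term, and its linear part is
$-\theta^j+V(\theta^1+\dots+\theta^k-k\theta^{k+1})$.
\end{lemma}

\begin{proof}
On $B$ we have $\|\ell(\theta)\|_{\psi_1}\le C\rho$. So $\ell(\theta)$ and
$e^{\pm\ell(\theta)}-1$ are $O(\rho)$ in $L^t$ for any $t=O(1)$, once $\rho$ is
small. Put $\mathcal Z=\int e^\ell d\pi$. By Jensen's inequality,
$\mathcal Z-1=O(\rho)$ and $\mathcal Z^{-1}=O(1)$ in the same norms. Taylor's
formula gives
\[
 \Bigl|\mathcal Z^{-k}-\sum_{i<s}\binom{-k}{i}(\mathcal Z-1)^i\Bigr|
 \le C|\mathcal Z-1|^s(1+\mathcal Z^{-k-s}).
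\]
Write $(\mathcal Z-1)^i$ as the integral of
$\prod_{l=k+1}^{k+i}(e^{\ell(\theta^l)}-1)$ with respect to $\pi^{\otimes i}$,
and expand all exponentials. By H\"older's inequality,
\[
 W-1=\int R\bigl(\ell(\theta^1),\dots,\ell(\theta^{k+s})\bigr)\,
 \pi(d\theta^{k+1})\cdots\pi(d\theta^{k+s})+O(\rho^s)\quad\text{in }L^2 .
\]
Here $R(z_1,\dots,z_{k+s})$ is a polynomial of degree at most $s-1$ which
depends only on $k$ and $s$. It has no constant term, and its linear part is
$z_1+\dots+z_k-kz_{k+1}$.

By $(\mathcal S_s)$, $(ED_2)$ and the integral form of the remainder,
$\ell(\theta)$ differs from its Taylor polynomial of degree $s-1$ by
$O(\rho^s)$ in $L^{2s}$. Substituting this polynomial into $R$ costs $O(\rho^s)$
in $L^2$. For a unit vector $a$, write
\[
 a^\T G_j=a^\T\nabla\E\ell(\theta^j)+\E\bigl[a^\T\nabla\ell(\theta^j)(W-1)\bigr].
\]
Expand the first term by $(\mathcal S_s)$. In the second, replace
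$a^\T\nabla\ell(\theta^j)$ by its Taylor polynomial of degree $s-2$. The error
is $O(\rho^{s-1})$ in $L^2$, and it is multiplied by $W-1$, which is $O(\rho)$
in $L^2$. Then insert the expansion of $W-1$. This defines $\Gamma_j$, with a
total error $O(\rho^s)$ uniformly in $a$.

Each coefficient tensor of $\Gamma_j$, evaluated on unit vectors, is a sum of
$O(1)$ expectations of products of at most $s$ directional derivatives of $\ell$
at zero, with bounded numerical factors. It is $O(1)$ by H\"older's inequality.
The constant and linear terms follow from $\nabla\E\ell(0)=0$, $F=I_p$ and the
linear part of $R$.
\end{proof}

\begin{lemma}\label{Lrec}
Let $\phi$ be a regular scalar polynomial in $k$ vectors, homogeneous of degree
$d\ge1$. For $n/(2J)\le N<2n$,
\begin{equation}\label{rec}
 d\,\langle\phi\rangle_N
 =\langle\mathcal T\phi\rangle_N+\langle\mathcal R\phi\rangle_N
  +\frac p{N+1}\langle p^{-1}\Delta\phi\rangle_{N+1}+O(\rho^s).
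\end{equation}
Here $\mathcal R\phi$ is regular and has only terms of degree greater than $d$,
and
\[
 \mathcal T\phi=\Bigl(\sum_{j\le k}\nabla_j\phi\Bigr)^{\T}
 V(\theta^1+\dots+\theta^k-k\theta^{k+1}).
\]
\end{lemma}

\begin{proof}
Let $\chi_0$ be a smooth cut-off which equals one for $\|\theta\|\le\rho/2$, is
supported inside $B$, and has $\|\nabla\chi_0\|\le C/\rho$. Integrate the
divergence of $\chi_0(\theta^j)\nabla_j\phi$ in $\theta^j$ by parts under
$(\Pi_{N+1}^\circ)^{\otimes k}$. Divide by $N+1$ and take expectations. By
exchangeability, the average score may be replaced by the score of $Y_{N+1}$.
Hence
\[
 \E\int\chi_0(\theta^j)\,\nabla\ell(Y_{N+1},\theta^j)^\T\nabla_j\phi\;
   d(\Pi_{N+1}^\circ)^{\otimes k}
 +\frac{\bigl\langle\operatorname{div}_j\{\chi_0(\theta^j)\nabla_j\phi\}
   \bigr\rangle_{N+1}}{N+1}=0 .
\]
The density of $(\Pi_{N+1}^\circ)^{\otimes k}$ with respect to
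$(\Pi_N^\circ)^{\otimes k}$ is $W$, computed from $Y_{N+1}$ and
$\pi=\Pi_N^\circ$. Conditioning on $Y_1,\dots,Y_N$ turns the first term into
$\E\int\chi_0(\theta^j)G_j^\T\nabla_j\phi\,d(\Pi_N^\circ)^{\otimes k}$.

The quantities $G_j$, $\nabla_j\phi$, $\Delta_j\phi/N$ and $\nabla\chi_0/N$ are
$O(1)$ on $B^k$. Since $r/\sqrt N\le\rho/2$, Proposition~\ref{Ptail} bounds the
expected mass of $\{\|\theta\|>\rho/2\}$ under $\Pi_N^\circ$ and
$\Pi_{N+1}^\circ$ by $Ce^{-x}\le C\rho^s$. So $\chi_0$ may be replaced by one at
a cost of $O(\rho^s)$. Sum over $j$ and apply Lemma~\ref{Lcavity}:
\[
 \Bigl\langle\sum_{j\le k}\Gamma_j^\T\nabla_j\phi\Bigr\rangle_N
 +\frac{\langle\Delta\phi\rangle_{N+1}}{N+1}=O(\rho^s).
\]
By Euler's identity, the linear parts of the $\Gamma_j$ contribute
$-d\phi+\mathcal T\phi$ to the sum. The remaining parts define
$\mathcal R\phi$.
\end{proof}

The term $\mathcal T\phi$ has the same degree as $\phi$ and is not small. The
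recursion closes nevertheless, because $\mathcal T$ is nilpotent on polynomials
of a given degree. To see this, let $\tau(\phi)$ be the degree in $t\in\R^p$ of
$\phi(\theta^1+t,\dots,\theta^k+t)$. The operator $\sum_j\nabla_j$ is
differentiation in $t$, while $\theta^1+\dots+\theta^k-k\theta^{k+1}$ is
invariant under a common translation. Therefore
\begin{equation}\label{nil}
 \mathcal T\phi=0\quad\text{or}\quad0\le\tau(\mathcal T\phi)\le\tau(\phi)-1 .
\end{equation}

\begin{proposition}\label{Pbias}
For every unit vector $a$ there is a polynomial $Q_a$ of degree less than $s/2$,
with coefficients $O(1)$ and $Q_a(0)=0$, such that
\[
 |a^\T b_N-Q_a(p/N)|\le C\eps^s,\qquad n/(2J)\le N\le n .
\]
\end{proposition}

\begin{proof}
We prove the following claim for $\nu=0,1,\dots,s$. For each regular scalar
$\phi$ there is a polynomial $Q$ of degree less than $\nu/2$, with coefficients
$O(1)$, such that
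\[
 \langle\phi\rangle_N=Q(p/N)+O(\rho^\nu),\qquad n/(2J)\le N\le n+s-\nu,
\]
and $Q(0)=0$ if $\phi(0)=0$. The proposition is the case $\nu=s$ and
$\phi=a^\T\theta^1$.

For $\nu=0$ take $Q=0$. Let $\nu\ge1$ and assume the claim for smaller values.
It suffices to treat homogeneous $\phi$, of degree $d$ say. The case $d=0$ is
trivial, and for $d\ge\nu$ we take $Q=0$. For $1\le d<\nu$ we use downward
induction on $d$ and, for fixed $d$, induction on $\tau(\phi)$.

Consider the right-hand side of \eqref{rec}. The claim holds for
$\mathcal T\phi$ by \eqref{nil}, and for $\mathcal R\phi$ because its terms have
larger degree. Both polynomials vanish at zero. By the claim for $\nu-2$ and the
bound $p/N\le C\rho^2$, the third term equals
\[
 \frac p{N+1}\,Q_1\Bigl(\frac p{N+1}\Bigr)+O(\rho^\nu)
\]
for a polynomial $Q_1$ with coefficients $O(1)$. With $y=p/N$ we have
$p/(N+1)=y/(1+y/p)$. Expand in powers of $y$ and discard the powers with
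exponent at least $\nu/2$. The error is $O(\rho^\nu)$, and the resulting
polynomial has coefficients $O(1)$ and no constant term. This completes the
induction step.

Each of $\nu$, $d$ and $\tau(\phi)$ takes at most $s+1$ values in the steps
which use \eqref{rec}. So the depth of the recursion depends only on $s$, and
all constants remain $O(1)$.
\end{proof}

\subsection{Proof of Theorems~\ref{Tmean}, \ref{Tjack} and \ref{TBvM}}\label{Sfinish}

For a block $I$ of $N$ observations, let $\vb_I$ be its posterior mean and let
$\Omega_I$ be its event from Proposition~\ref{Ptail}. Propositions~\ref{Ptail}
and \ref{Pvar} give, for every unit vector $a$,
\begin{equation}\label{block}
 \vb_I=\frac1N\sum_{i\in I}\nabla\ell(Y_i,0)+b_N+R_I,\qquad
 \E\bigl[(a^\T R_I)^2\Ind_{\Omega_I}\bigr]\le C\eps^2/n .
\end{equation}
For the whole sample this is the expansion of Theorem~\ref{Tmean} with $b=b_n$.
The covariance bound follows from Propositions~\ref{Ptail} and \ref{Pshape}.

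For Theorem~\ref{Tjack}, let $\Omega$ be the intersection of the events
$\Omega_I$ over all blocks in \eqref{jack}, and let $N_j=\lfloor n/j\rfloor$.
The $J$th finite difference of a polynomial $Q$ of degree less than $J$
vanishes, that is,
\[
 \sum_{j=1}^J\kappa_jQ(jy)=Q(0).
\]
In particular $\sum_j\kappa_j=1$. Since $p/N_j=jp/n+O(p/n^2)$,
Proposition~\ref{Pbias} yields
\[
 \Bigl\|\sum_{j=1}^J\kappa_jb_{N_j}\Bigr\|\le C(\eps^s+p/n^2).
\]
The average of the first $jN_j$ scores differs from $\tb$, the average of all
$n$ scores, by a centred vector with variance $O(n^{-2})$ in each direction.
Insert \eqref{block} into \eqref{jack}, multiply by $\sqrt n$, and sum the
directional bounds over the rows of $P$. The result is at most
$C(q\eps^2+q/n+n\eps^{2s}+p^2/n^3)$, which proves Theorem~\ref{Tjack}.

In Theorem~\ref{TBvM} we may replace $A$ by $\sqrt nP$ with
$P=(AA^\T)^{-1/2}A$. By Propositions~\ref{Ptail} and \ref{Pshape}, on $\Omega$
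\[
 \TV\bigl(\Law(\sqrt nP(\vartheta-\vb)\mid\Yv),\ \ND(0,I_q)\bigr)
 \le C\sqrt q\,\eps .
\]
By (F6), moving the Gaussian centre costs at most $\sqrt n\|P(\vb-\tb-b)\|$ in
\eqref{BvM1}, and at most $\sqrt n\|P(\hat\theta-\tb)\|$ in \eqref{BvM2}.
Theorems~\ref{Tmean} and \ref{Tjack} bound the expectations of these terms on
$\Omega$. The complement of $\Omega$ contributes at most $Cn^{-8}$. \qed

\subsection{Proof of Theorem~\ref{Tlower}}

We build one family for each term and use the one whose term is larger. In both
families $F=I_p$ for all $\ts\in\Theta_1$. Write $\tb(\theta)$ for the efficient
centre computed with $\ts=\theta$. Draw $\theta$ from a prior on $\Theta_1$,
generate $\Yv$ under $\theta$, and draw $\theta'$ from the resulting posterior,
conditionally independently of $\theta$. The pairs $(\theta,\Yv)$ and
$(\theta',\Yv)$ have the same law. By the triangle inequality and (F6), the
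supremum in the theorem is at least
\begin{equation}\label{two}
 c\,\E\min\bigl\{1,\ \sqrt n\,\|A(\tb(\theta)-\tb(\theta'))\|\bigr\}.
\end{equation}

\emph{The term $\sqrt{qp/n}$.} Consider the linear model
$y_i=X_i^\T\theta+e_i$ with independent $X_i\sim\ND(0,I_p)$ and
$e_i\sim\ND(0,1)$, and let $\Theta_1=\Theta=\R^p$. The log-density is concave
and quadratic, and all conditions hold with an absolute constant $K$. With
$\Sigma=n^{-1}\sum_iX_iX_i^\T$,
\[
 \tb(\theta)=n^{-1}\sum_iX_iy_i+(I_p-\Sigma)\theta .
\]
Take the prior $\ND(0,I_p/n)$. The posterior covariance is
$n^{-1}(I_p+\Sigma)^{-1}$. Given the data, $\sqrt nA(\tb(\theta)-\tb(\theta'))$
is therefore centred Gaussian with covariance
$M=2A(I_p-\Sigma)^2(I_p+\Sigma)^{-1}A^\T$. If $\|\Sigma\|\le9$, then
\[
 \tr M\ge\frac15\sum_{j\le q}\sum_{l\ne j}\Sigma_{jl}^2 .
\]
The double sum has mean $q(p-1)/n$. By (F7), and because $n$ is large,
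$\tr M\ge cqp/n$ with probability at least $c$. A second application of (F7),
conditionally on the data, bounds \eqref{two} from below by
$c\min\{1,\sqrt{qp/n}\}$.

\emph{The term $\sqrt n(p/n)^{s/2}$.} Use the model \eqref{shift} on the open
unit ball. Let $\delta=\frac1{10}\sqrt{p/n}$. By a volume comparison, the ball
of radius $2\delta$ in $\R^{p-1}$ contains $2^{p-1}$ points $\eta_\iota$ at
mutual distances at least $\delta$. Fix a smooth function $\varphi$ on $\R$
which equals one near zero and vanishes on $[1/5,\infty)$. For signs
$\sigma_\iota=\pm1$, put
\[
 f(\eta)=\delta^s\sum_\iota\sigma_\iota\,
  \varphi\bigl(\|\eta-\eta_\iota\|^2/\delta^2\bigr),\qquad
 \Theta_1=\{(\sigma_\iota\delta^s,\eta_\iota)\}_\iota .
\]
The bumps have disjoint supports, so $\|\nabla^jf\|\le C\delta^{s-j}$ for
$j\le s$, with $C$ depending only on $s$. Thus $\Psi$ is bi-Lipschitz and has
bounded derivatives of orders $1,\dots,s$. Also $f$ is constant near each
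$\eta_\iota$. Hence, for $\ts\in\Theta_1$,
\[
 \nabla\Psi(\theta)=I_p+O(\|\theta-\ts\|^{s-1}),\qquad
 \Psi(\theta)-\Psi(\ts)=\theta-\ts+O(\|\theta-\ts\|^s).
\]
Moreover,
$\ell(\theta)-\ell(\ts)=\gamma^\T\{\Psi(\theta)-\Psi(\ts)\}
-\|\Psi(\theta)-\Psi(\ts)\|^2/2$ with $\gamma\sim\ND(0,I_p)$. These formulas
give the basic conditions and $(\mathcal S_s)$ with $K=K(s)$, and they show that
$F=I_p$.

Take the uniform prior on $\Theta_1$, and let $\iota,\iota'$ be the indices of
$\theta,\theta'$. Given $\iota$, the observations have law
$\ND((0,\eta_\iota),I_p)$. So the joint law of $(\iota,\Yv,\iota')$ does not
depend on the signs. The Kullback--Leibler divergence of the sample law from
$\ND(0,I_p)^{\otimes n}$ is at most $2n\delta^2=p/50$. Fano's inequality (F8)
gives
\[
 \P(\iota'=\iota)\le\frac{p/50+\log2}{(p-1)\log2}\le\frac12 .
\]
Averaging over independent uniform signs shows that some fixed choice of signs
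has $\P(\sigma_\iota\ne\sigma_{\iota'})\ge1/4$. The first coordinate of
$\tb(\theta)$ is $\bar Y_1+\sigma_\iota\delta^s$. Hence \eqref{two} is at least
$c\min\{1,\sqrt n\,\delta^s\}$.

Finally, if $\sigma_\iota\ne\sigma_{\iota'}$, any estimator is at distance at
least $\delta^s$ from one of $\theta_1$ and $\theta_1'$. These two events have
the same probability, which is therefore at least $1/8$. \qed

\appendix

\section{An entropy bound for the gradient process}

Bounds of the following type are basic in \cite{Sp13}. We include a proof of the
version used above.

\begin{lemma}\label{Lchain}
Let $r^2\ge p$. Suppose that \eqref{mgf} holds on a convex set $\mathcal U$ with
$0\in\mathcal U\subseteq\{\|u\|\le R\}$. For $t\ge0$, with probability at least
$1-e^{-t}$,
\[
 \sup_{u\in\mathcal U}\|\nabla\zeta(u)-\nabla\zeta(0)\|\le C\omega R(1+t/r^2),
\]
where $C$ is an absolute constant.
\end{lemma}

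\begin{proof}
By Jensen's inequality along the segment $[u,u']$ and Markov's inequality,
\[
 \P\bigl\{a^\T(\nabla\zeta(u)-\nabla\zeta(u'))
   >\omega\|u-u'\|(1/2+y/r^2)\bigr\}\le e^{-y}.
\]
Let $\mathcal U_0=\{0\}$. For $k\ge1$, let $\mathcal U_k\subseteq\mathcal U$ be
a $2^{-k}R$-net with at most $(3\cdot2^k)^p$ points. Link each point of
$\mathcal U_k$ to a nearest point of $\mathcal U_{k-1}$. Apply the last bound,
with $y=t+5kp$, to every link and every $a$ in a $1/2$-net of the sphere. The
total probability of failure is at most
$\sum_{k\ge1}(15\cdot2^k)^pe^{-t-5kp}\le e^{-t}$. Outside this event, the
continuity of $\nabla\zeta$ and (F2) bound the supremum by
\[
 2\omega R\sum_{k\ge1}2^{1-k}\{1/2+(t+5kp)/r^2\}\le C\omega R(1+t/r^2).\qedhere
\]
\end{proof}

\section{Some standard inequalities}\label{Afacts}

The following facts are classical; see \cite{BGL14,BLM13,Ve18}.
\begin{description}
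\item[(F1)] If $\|X\|_{\psi_1}\le K$, then $\E e^{t(X-\E X)}\le e^{CK^2t^2}$ for
 $|t|\le c/K$, with absolute constants.
\item[(F2)] Every subset of the unit ball of $\R^p$ contains a $\delta$-net of
 at most $(1+2/\delta)^p$ points. For a $1/2$-net of the sphere,
 $\|v\|\le2\max_aa^\T v$. For a $1/4$-net and a symmetric matrix $M$,
 $\|M\|\le2\max_a|a^\T Ma|$.
\item[(F3)] If $\int f^2d\Phi=1$, the Gaussian logarithmic Sobolev inequality
 states that $\int f^2\log f^2\,d\Phi\le2\int\|\nabla f\|^2d\Phi$. With the
 variational formula for entropy it gives
 \[
  \int gf^2d\Phi\le2\int\|\nabla f\|^2d\Phi+\log\int e^gd\Phi .
 \]
 With Pinsker's inequality it gives
 $4\TV^2(\mu,\Phi)\le\int\|\nabla\log(d\mu/d\Phi)\|^2d\mu$.
\item[(F4)] Let $\mu\propto e^{-U}$ be a probability measure on $\R^p$, where
 $U\in C^2$ has a bounded Hessian. Suppose that, for some $\lambda>0$ and all
 $f\in C_c^\infty$,
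 \[
  \int\bigl(\|\nabla^2f\|_{\rm Fr}^2+\nabla f^\T\nabla^2U\,\nabla f\bigr)d\mu
  \ge\lambda\int\|\nabla f\|^2d\mu .
 \]
 Then $\Var_\mu f\le\lambda^{-1}\int\|\nabla f\|^2d\mu$ on $H^1(\mu)$. This is
 the integrated $\Gamma_2$ criterion \cite[Section~4.8]{BGL14}.
\item[(F5)] If $X$ is a square integrable function of independent variables
 $Y_1,\dots,Y_N$, and $X_i$ is a function of all of them except $Y_i$, then
 $\Var X\le\sum_i\E(X-X_i)^2$.
\item[(F6)] With an absolute constant $c$,
 $c\min\{1,\|v\|\}\le\TV(\ND(v,I_q),\ND(0,I_q))\le\|v\|$.
\item[(F7)] A sum of squares of polynomials of degree at most two in Gaussian
 variables is at least half of its mean with probability at least $1/324$. This
 follows from hypercontractivity and the Paley--Zygmund inequality. For $n\ge p$
 independent vectors $X_i\sim\ND(0,I_p)$, the norm of $n^{-1}\sum_iX_iX_i^\T$
 exceeds $9$ with probability at most $e^{-n/2}$.
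\item[(F8)] Let $\iota$ be uniform on a set of $M\ge2$ points. Suppose that each
 conditional law of the data given $\iota$ has Kullback--Leibler divergence at
 most $\mathcal K$ from one fixed law. Then every randomized estimator $\iota'$
 satisfies $\P(\iota'=\iota)\le(\mathcal K+\log2)/\log M$.
\end{description}

\end{document}
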